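# The Depth Needed to Learn Optimal Prescriptive Trees under Budget and Fairness Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a prescriptive tree learned from observational data can satisfy budget and fairness constraints in the population while approaching the value of the best feasible tree of depth $d$. No method that returns trees of depth $d$ can guarantee this, even from a randomized trial, and we determine how many more levels are needed. We assume that one feature is continuous, that some tree of depth $d$ meets the constraints with margin $\xi$, and that the data are unconfounded, with overlap and a known vanishing bound on the nuisance error. For any family of protected groups with VC dimension $V$ and any fixed $\xi\le1/16$, the worst-case number of extra levels for deterministic trees is $\log_2V+O(1)$. In particular, it is finite if and only if $V$ is finite. For $c$ linear constraints and an arbitrary positive margin, it is exactly $\lfloor\log_2c\rfloor+2$. Below our lower bounds, every method fails on some fixed population at every sample size, with probability one. At our upper bounds, a doubly robust formulation is feasible with high probability and, for a known logging policy, has regret of order $\sqrt{(\log I)/I}$ with $I$ samples.

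## 1. Introduction

Agencies that allocate housing, organs, or medical care want rules that the public can read. They also face requirements that hold without tolerance: a budget cannot be exceeded, and no protected group may fall below a promised outcome. These requirements concern the population served, of which the data are only a sample.

Jo et al. (2021) learn prescriptive trees by mixed-integer optimization (MIO) and emphasize two advantages. Their trees converge to an optimal tree as the sample grows, and their formulation accepts budget and fairness constraints. Their convergence results concern the unconstrained problem with finitely many covariate values. In their experiments, a fairness bound imposed on the sample need not hold in the population.

We study whether the two advantages can be had together when features are real-valued. At the original depth they cannot, whatever the method. A bounded number of extra levels restores both, and this number depends neither on the sample size nor on the accuracy sought. At a fixed margin, it is doubly logarithmic in the number of protected groups, and it remains finite for infinite families of finite VC dimension.

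### 1.1. Problem Statement

An individual has features $X\in\mathbb R^F$, attributes $S\in\mathcal S$ on which trees may not branch, and potential outcomes $Y(k)\in[0,1]$ for treatments $k$ in a finite set $\mathcal K$. We observe $I$ i.i.d. records $(X_i,S_i,K_i,Y_i)$ with $Y_i=Y_i(K_i)$.

Let $\Pi_d$ be the set of trees of depth at most $d$, where $d\ge1$. Each branching node tests whether a feature is at most a real threshold. Each leaf assigns one treatment, unless we explicitly allow randomized leaves. The value of a tree is $Q(\pi)=\mathbb E[Y(\pi(X))]$.

Let $\mathcal G$ be a countable family of possibly overlapping groups $g\subseteq\mathcal S$. Its VC dimension is the largest size of a set all of whose subsets are cut out by groups. The *profile* $U(\pi)$ has coordinates
$$U_{g,*}(\pi)=\mathbb E[\mathbb 1(S\in g)\,Y(\pi(X))],\qquad U_{g,k}(\pi)=\mathbb P(S\in g,\ \pi(X)=k).$$
We measure profiles in the supremum norm.

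A tree is *feasible* if $U(\pi)\in\mathcal C$, where $\mathcal C$ is a given closed convex set. It has *margin* $\xi$ if $\mathcal C$ contains the closed ball of radius $\xi$ around $U(\pi)$. This covers budgets and the outcome fairness constraints $U_{g,*}(\pi)\ge\gamma_g$. When group shares are known, it also covers assignment parity and conditional parity. A *statistic* is a finite linear combination of profile coordinates.

The benchmark is
$$v^\star=\sup\{Q(\pi):\pi\in\Pi_d,\ U(\pi)\in\mathcal C\},$$
and the *regret* of $\pi$ is $v^\star-Q(\pi)$. A learner is *asymptotically exact* if, on every admissible population and with probability one (w.p.1), its output is feasible for all large $I$ and its regret has limit superior at most zero. We seek the least $r$ for which such a learner with outputs in $\Pi_{d+r}$ exists.

### 1.2. Background and Assumptions

Write $\mu_k=\mathbb P(K=k\mid X,S)$ and $\nu_k=\mathbb E[Y\mid K=k,X,S]$. A population is admissible if the following hold.

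**Assumption 1.** For all $k$, $Y(k)$ is independent of $K$ given $(X,S)$, and $\mu_k>0$. The learner has estimates $\hat\mu_k\ge\eta$ and $\hat\nu_k\in[0,1]$, fitted independently of the sample, where $\eta\in(0,1]$. It knows a sequence $\beta_I\to0$ such that
$$\eta^{-1}\sum_k\|\hat\mu_k-\mu_k\|_2\,\|\hat\nu_k-\nu_k\|_2\le\beta_I .$$

**Assumption 2.** The feature $X^1$ has no atoms.

**Assumption 3.** Some tree $\pi^\circ\in\Pi_d$ has margin $\xi\in(0,1]$.

A known logging policy bounded below by $\eta$ gives $\beta_I=0$. The feature $X^1$ may depend arbitrarily on the other variables. The tree $\pi^\circ$ may be unknown and may have poor value. For positive budgets and positive parity tolerances on finitely many groups, treating nobody is such a tree.

We use the doubly robust score (Dudík et al. 2011)
$$\Gamma(k)=\hat\nu_k+\mathbb 1(K=k)(Y-\hat\nu_k)/\hat\mu_k .$$
The estimates $\hat Q(\pi)$ and $\hat U(\pi)$ replace $Y(\pi(X))$ by $\Gamma(\pi(X))$ and expectations by sample averages.

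### 1.3. Related Works

**Policy learning with constraints.** Kitagawa and Tetenov (2018), Athey and Wager (2021), and Zhou et al. (2023) give root-$I$ regret bounds for policy learning. The work closest to ours is Sun (2021). She proves that, under an estimated budget constraint, no rule choosing from a given class can in general be both uniformly feasible and uniformly optimal, and she proposes rules that achieve one property at a time. Rigollet and Tong (2011) give a related negative result for Neyman–Pearson classification and a positive one for convex classes.

These negative results use hard distributions that move with the sample size. Ours hold on a fixed population and persist when the learner is given a larger class. We also determine how large that class must be.

**Fair learning.** Agarwal et al. (2018) and Kearns et al. (2018) learn randomized mixtures that satisfy constraints approximately, the latter over VC families of groups. Cotter et al. (2019) approximate randomized classifiers by deterministic ones through hashing. Van der Linden et al. (2022) and Němeček et al. (2026) optimize interpretable models under fairness constraints on the sample. We require one deterministic tree of fixed depth, with no violation in the population.

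**Sparse approximation and fair division.** Our upper bounds use Maurey's sampling argument (Pisier 1981) and the necklace theorem of Alon (1987); see also Stromquist and Woodall (1985). Our lower bounds borrow the alternating layout of Segal-Halevi (2019) and a random matrix argument of Klein and Young (2015).

### 1.4. Contributions

Under Assumptions 1–3, we prove the following.

*(a)* For every family of groups with VC dimension $V\ge1$ and every $\xi\le1/16$, the number of extra levels needed lies between $\log_2V-3$ and $\log_2(V/\xi^2)+O(1)$. Neither end can be improved in general by more than a constant.

*(b)* For $c$ linear constraints and an arbitrary positive margin, the number is exactly $\lfloor\log_2c\rfloor+2$. With randomized leaves, it is exactly the smaller of this number and $d$.

*(c)* We give a formulation that attains these depths with finite-sample guarantees. For a known logging policy, fixed $\eta$, and $V=O(2^d)$, the leading term of its regret is optimal in $I$, $d$, and $\xi$ up to a logarithmic factor.

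Section 2 presents the lower bounds. Section 3 gives the formulation and its analysis. The main proofs are in the Electronic Companion. Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

## 2. Limits of Existing Prescriptive Tree Formulations

The natural way to obtain feasibility out of sample is to tighten the constraints slightly. The next example shows why this fails.

**Example 1.** Each patient has a preferred treatment in $\{0,1\}$. The outcome is 1 with probability $3/4$ under the preferred treatment and $1/4$ under the other, and is 0 otherwise. Historical treatments follow a fair coin. The feature $X^1$ is uniform on $[0,1]$ and independent of everything else.

A quarter of the patients are screened. They have a marker $A$ uniform on $(0,1)$, prefer treatment exactly when $A>\theta$, and belong to the protected group. The threshold $\theta\in[1/4,1/2]$ is unknown. The other patients have $A=0$. One third of them are protected and prefer treatment, and the rest are unprotected and prefer none.

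The optimal tree $\pi_\theta$ treats exactly when $A>\theta$. We require the protected group to do at least as well as under $\pi_\theta$. This level does not depend on $\theta$, and treating everyone exceeds it by at least $1/16$.

A finite sample does not reveal $\theta$ exactly, and any error harms the protected group. A feasible learned tree must compensate by treating some unscreened patients. A tree of depth one can do so only by treating all of them or by ignoring $A$. Either choice has regret at least $1/16$. ∎

Say that depth $d+r$ is *obstructed* if there are populations $\{\mathbb P_\theta:\theta\in[1/4,1/2]\}$, a common finite list of outcome fairness constraints, and $\Delta>0$ with two properties.

1. Each population is an admissible randomized trial with two treatments, binary outcomes, and $2d+1$ features. The learner is given $\hat\mu=\mu=1/2$ and $\hat\nu=0$.
2. For every possibly randomized learner with outputs in $\Pi_{d+r}$, and all but countably many $\theta$, the following holds w.p.1: at every sample size, the output is infeasible or has regret at least $\Delta$.

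**Theorem 1.** *Let $d\ge1$ and $r\ge0$.*

*(a) If $\mathcal G$ has VC dimension at least $2^{r+3}$, then depth $d+r$ is obstructed by constraints on groups of $\mathcal G$, with margin $1/16$.*

*(b) For $\xi\le1/64$ and every integer $V\ge C\log(1/\xi)$, there is a family of at most $2^V$ groups for which depth $d+r$ is obstructed, with margin $\xi$, whenever $r\le\log_2(V/\xi^2)-C$.*

*(c) If $c\ge1$ and $2^r\le2c$, then depth $d+r$ is obstructed by $c$ constraints, with a positive margin depending on $c$ and $d$. If also $r<d$, the obstruction applies to trees with randomized leaves.*

The family in (b) has VC dimension at most $V$.

## 3. Proposed Formulation

### 3.1. Repairing a Tree

To absorb estimation error, a tree needs a little slack in every constraint at once. We create this slack by applying $\pi^\circ$ on a few narrow intervals of $X^1$, which we call *bands*. The property we need is the following.

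**(R)** For every feasible $\pi^\star\in\Pi_d$ and every $t\in\{1/2,1/3,\dots\}$, some $\pi\in\Pi_{d+r}$ has margin $\xi t/2$ and satisfies $\mathbb P(\pi(X)\ne\pi^\star(X))\le t$.

**Proposition 1.** *Under Assumptions 2 and 3, property (R) holds in each of the following cases.*

*(i) $\mathcal G$ has VC dimension at most $V$, where $V\ge1$, and $r\ge\log_2(V/\xi^2)+C$.*

*(ii) Membership in $\mathcal C$ depends only on $c\ge1$ statistics, and $2^r>2c$.*

The number of bands does not grow as $t\to0$. In case (i), the bands reproduce the effect of $\pi^\circ$ only roughly. This is enough because their error and their benefit are both proportional to $t$.

### 3.2. Formulation Based on Doubly Robust Estimation

Let $V\ge1$ be a finite bound on the VC dimension of $\mathcal G$. In case (ii), we keep only the finitely many groups that appear in the statistics. For $\delta\in(0,1)$, put
$$\Lambda_D=(2^D+V)\log(2IF|\mathcal K|)+\log(1/\delta),$$
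$$\tau=C_1\left(\frac{\beta_I}{\xi}+\frac1{\eta\xi}\sqrt{\frac{\Lambda_d}{I}}+\frac{\Lambda_{d+r}}{\eta^2\xi^2I}\right),$$
where $C_1$ is a sufficiently large absolute constant. When $\tau\le1/2$, set $t=1/\lfloor1/\tau\rfloor$ and $\varepsilon=\xi t/4$.

Let $\hat\rho(\pi,\pi_0)$ be the fraction of the sample on which two trees disagree. We solve
$$
\begin{aligned}
\text{maximize}\quad&\hat Q(\pi)\\
\text{subject to}\quad&\pi\in\Pi_{d+r},\quad\pi_0\in\Pi_d,\\
&\hat\rho(\pi,\pi_0)\le3t,\\
&\hat U(\pi)+e\in\mathcal C\quad\text{for all }\|e\|\le\varepsilon,
\end{aligned}\tag{1}
$$
and return $\pi$. If $\tau>1/2$ or (1) has no solution, we return any tree.

The last constraint is the usual tightening. The disagreement constraint keeps $\pi$ close to a tree of depth $d$, so the extra levels enter $\tau$ only through its last term. For finitely many linear constraints, (1) is an MIO made of two copies of the flow formulation of Jo et al. (2021), with thresholds at the observed feature values, joined by linear constraints.

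### 3.3. Analysis

**Theorem 2.** *Suppose that Assumptions 1–3 and property (R) hold, and that $\tau\le1/2$. With probability at least $1-\delta$, problem (1) has a solution, and every optimal solution is feasible in the population and has regret at most $4\tau$.*

The factor $1/\xi$ in the leading term cannot be avoided by any policy class.

**Proposition 2.** *Let $\xi\le1/8$ and $I\ge2^{d-1}$. There is a finite set of admissible randomized trials, with margin $\xi$ and one common outcome fairness constraint, that has the following property. For every learner returning any possibly randomized function of $X$, on one of these trials the output is, with probability at least $1/4$, infeasible or of regret at least*
$$\frac1{200\,\xi}\sqrt{\frac{2^{d-1}}I}.$$

Take $\delta=I^{-2}$ in Theorem 2. Then $\tau\to0$, and the Borel–Cantelli lemma shows that (1) is asymptotically exact. Together with Theorem 1(a) and Proposition 1(i), this gives our main result.

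**Corollary 1.** *Let $\mathcal G$ have VC dimension $V\ge1$, and let $\xi\le1/16$. Let $r^\star$ be the least $r$ such that, for all $F$, $\mathcal K$, and $\mathcal C$, some learner with outputs in $\Pi_{d+r}$ is asymptotically exact under Assumptions 1–3. Then $r^\star$ is finite if and only if $V$ is finite, in which case*
$$\log_2V-3\;<\;r^\star\;\le\;\log_2V+2\log_2(1/\xi)+C.$$

A family of $c$ groups has $V\le\log_2c$, with equality for the subsets of a finite set. At a fixed margin, the worst case over families of $c$ groups is therefore $\log_2\log_2c+O(1)$ levels.

Theorem 1(b) shows that the upper bound is attained up to a constant when $\xi\le1/64$ and $V\ge C\log(1/\xi)$. At the other end, with two treatments and all subsets of a $V$-point set, $\lfloor\log_2V\rfloor+3$ levels suffice at every margin (Section EC.3).

In Proposition 1(ii), the depth does not involve $\xi$. If $\xi$ is unknown, we may therefore run (1) with a sequence $\xi_I\to0$ that decreases slowly enough to keep $\tau\to0$. Theorem 1(c) supplies the matching lower bound.

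**Corollary 2.** *Consider $c\ge1$ linear constraints, under Assumptions 1–3 with an arbitrary unknown margin. The least number of extra levels that always permits asymptotic exactness is $\lfloor\log_2c\rfloor+2$. If the output may have randomized leaves, it is $\min\{d,\lfloor\log_2c\rfloor+2\}$.*

The upper bound $d$ for randomized leaves is proved in Section EC.4. For deterministic trees and a single constraint, two extra levels always suffice and one does not.

### 3.4. Extensions

**Interpretability.** Suppose that $\pi^\circ$ gives everyone the same treatment. Rank individuals first by their leaf in $\pi^\star$ and then by $X^1$. This rank is uniform, so the proof of Proposition 1 applies to it unchanged. Each band endpoint is now one split inside one leaf. The repair adds only $O(V/\xi^2)$ branching nodes in case (i) and at most $2c$ in case (ii). The resulting size limit can be added to (1) without affecting Theorem 2.

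**Budget constraints.** Suppose that the only constraints are budgets of at least $\xi$ on the treatments other than “no treatment.” Then $r=1$ suffices, however many budgets there are. Split each leaf of $\pi^\star$ at its own $t$-quantile of $X^1$ and leave the lower part untreated. Each usage is multiplied by $1-t$, which gives (R).

**Discretized features.** Suppose that $X^1$ has atoms, each of probability at most $\alpha$. Break ties in its rank at random when proving Proposition 1. Then reassign whole the fewer than $2^r$ atoms that contain a band endpoint. This changes decisions with probability at most $2^r\alpha$. If $C_12^r\alpha/\xi$ is added to $\tau$, the repair has margin $\xi t/4$ and disagreement at most $2t$. The proof of Theorem 2 then applies with $\varepsilon=\xi t/8$ and with $5t$ in place of $3t$.

**Necessity of the assumptions.** If $X^1$ is deleted from Example 1, a deterministic tree of any depth treats all or none of the unscreened patients, so Assumption 2 cannot be dropped. If the unscreened patients are removed from the protected group, then $\pi_\theta$ is feasible and no tree that misses $\theta$ is. Hence Assumption 3 cannot be dropped either.

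## 4. Summary

Hard constraints and asymptotic exactness are in general incompatible at the depth of the benchmark. Under Assumptions 1–3, they are reconciled by $\log_2V+O(1)$ extra levels at a fixed small margin, and by exactly $\lfloor\log_2c\rfloor+2$ levels for $c$ linear constraints at arbitrary margins.

These are worst-case statements. Our hard populations use real thresholds and outcome constraints that bind at the benchmark, and a particular population may need no extra depth. For a given family of groups, the dependence on the margin is determined only to within $2\log_2(1/\xi)+O(1)$ levels. We make no claim about the time needed to solve (1).

---

# Electronic Companion

## EC.1. The Hard Populations

Fix groups $g_1,\dots,g_c$, an attribute $s_*$ that lies in all of them, and an attribute $s_0$ that lies in none. Divide $[0,1]$ into $n$ equal intervals, called *cells*. For each cell $i$, fix a distribution $R_i$ on $\mathcal S\times\{0,1\}$.

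The features are $X^1,A_1,\dots,A_d,B_1,\dots,B_d$. Each individual has a type and a preferred treatment $\omega$. The feature $X^1$ is uniform and independent of the type. Given that $X^1$ lies in cell $i$, the other variables are as follows, where $p_0,p_a>0$ and $p_0+dp_a+dp_b=1$.

| Type | Probability | Nonzero $A$ or $B$ feature | $(S,\omega)$ |
|---|---|---|---|
| base | $p_0$ | none | drawn from $R_i$ with probability $1/3$; otherwise $(s_0,0)$ |
| $a_1$ | $p_a$ | $A_1$ uniform on $(0,1)$ | $(s_*,\mathbb 1(A_1>\theta))$ |
| $a_l$, $2\le l\le d$ | $p_a$ each | $A_l=1$ | $(s_*,1)$ |
| $b_l$, $1\le l\le d$ | $p_b$ each | $B_l=1$ | $S$ from the first marginal of $R_i$; $\omega=0$ |

The outcome $Y(k)$ is Bernoulli$(3/4)$ if $k=\omega$ and Bernoulli$(1/4)$ otherwise. Historical treatments follow a fair coin.

Let $\pi_\theta\in\Pi_d$ treat exactly when some $A_l>\theta$. It leaves the base type untreated and gives every other type its preferred treatment. Hence $\gamma_j:=U_{g_j,*}(\pi_\theta)$ does not depend on $\theta$. The constraints are $U_{g_j,*}(\pi)\ge\gamma_j$, so $v^\star\ge Q(\pi_\theta)$.

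Put $M_{ij}=\mathbb E_{R_i}[(2\omega-1)\mathbb 1(S\in g_j)]$. Let $\pi^\circ\in\Pi_d$ treat exactly when all $B_l$ are zero. Since $\theta\le1/2$,
$$U_{g_j,*}(\pi^\circ)-\gamma_j\ \ge\ \frac{p_0}{6n}\sum_iM_{ij}-\frac{p_a}4.\tag{EC.1}$$

Now consider a tree $\pi$ of depth at most $d+r$, possibly with randomized leaves. The *base leaf at $x$* is the leaf reached by $(x,0,\dots,0)$. Each base leaf is reached by an interval of values of $x$. Let $w(x)$ be its treatment probability, and let $w_i$ be the integral of $w$ over cell $i$.

A base leaf is an *A-leaf* if its path tests every $A_l$ and $w<1$ on it. It is a *B-leaf* if its path tests every $B_l$ and $w>0$ on it.

**Fact 1.** *For any learner and all but countably many $\theta$, w.p.1 no output uses $\theta$ as a threshold.*

*Proof.* Fix $I$. Outputs have fewer than $2^{d+r}$ thresholds. Hence, under $\mathbb P_{1/2}$, only countably many numbers are thresholds with positive probability. The law of $(X,S,K)$ does not depend on $\theta$, and both outcomes always have conditional probability at least $1/4$. The sample therefore has the same null sets under every $\mathbb P_\theta$, also when the learner's random seed is included. Take a union over $I$. ∎

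**Fact 2.** *If $\pi$ is feasible and does not use the threshold $\theta$, then for every $j$,*
$$\frac{p_0}6\sum_iw_iM_{ij}\ >\ \frac12\,\mathbb P(\text{type is some }b_l,\ S\in g_j,\ \text{treated}).\tag{EC.2}$$

*Proof.* The slack $U_{g_j,*}(\pi)-\gamma_j$ equals the left side, minus the right side, minus half the probability of having some type $a_l$ and not receiving $\omega$. This last probability is positive. Indeed, on a neighborhood of $\theta$ the decision does not depend on $A_1$, while $\omega$ changes at $\theta$. ∎

**Fact 3.** *Let $\Delta=\min\{p_0/6,\,p_a/4\}/n$. If $\pi$ has regret less than $\Delta$, then every cell meets an A-leaf.*

*Proof.* Treating a base individual lowers the expected outcome by at least $\frac12(\frac23-\frac13)=\frac16$. Thus no type gains relative to $\pi_\theta$ at any $x$, and the base type contributes loss density at least $p_0w(x)/6$.

If the base leaf at $x$ omits $A_l$, then type $a_l$ reaches the same leaf and contributes at least $p_a(1-w(x))/4$. So wherever the base leaf is not an A-leaf, the loss density is at least $n\Delta$. A cell has length $1/n$. ∎

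**Fact 4.** *At most $2^r$ leaves are A-leaves or B-leaves.*

*Proof.* The path to such a leaf has at most $r$ tests on $X^1$. All other tests have fixed results for the base type. These leaves are therefore identified by a prefix-free set of binary strings of length at most $r$. ∎

## EC.2. Proof of Theorem 1

The following lemma adapts the argument of Klein and Young (2015).

**Lemma EC.1.** *Let $0<z\le1/4$, let $V\ge C\log(1/z)$ be an integer, and put $m=\lfloor V/(300z^2)\rfloor$. There is a sign matrix $H$ with $2^V$ columns, each of mean at least $z$, such that every $w\ge0$ with at most $m$ nonzero entries has $\sum_iw_iH_{ij}\le0$ for some $j$.*

*Proof.* For $C$ large, $V$ is large, $z\ge2^{-V/8}$, and $z^2m\ge2$. Take $n=\lceil2(V+2)/z^2\rceil$ rows and independent signs of mean $2z$. By Hoeffding's inequality, some column has mean below $z$ with probability at most $2^Ve^{-V-2}<1/4$.

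Fix a set $T$ of $m$ rows. Let $E_j$ be the event $\sum_{i\in T}H_{ij}\le-zm$, and let $p$ be its probability. If the signs had mean $-2z$, this event would have probability at least $1/2$, by Chebyshev's inequality. The likelihood ratio of one sign of mean $-2z$ against mean $2z$ has second moment
$$1+\frac{16z^2}{1-4z^2}\le e^{22z^2}.$$
By Cauchy–Schwarz, $p\ge\frac14e^{-22z^2m}\ge\frac142^{-V/8}$.

For $i\in T$, symmetry gives $\mathbb E[H_{ij}\mathbb 1(E_j)]\le-zp$. The columns are independent, so
$$\mathbb P\Big(\sum_jH_{ij}\mathbb 1(E_j)\ge0\Big)\le\exp(-2^Vz^2p^2/2)\le\exp(-2^{V/2}/32).$$
There are at most $n^{m+1}=\exp(O(V^22^{V/4}))$ pairs $(T,i)$. Hence some $H$ has all column means at least $z$ and all these sums negative.

If $w\ne0$ is supported in $T$, then $\sum_j\mathbb 1(E_j)\sum_iw_iH_{ij}<0$, which yields the required column. The case $w=0$ is immediate. ∎

By Fact 1, it suffices in each part to show that no tree avoiding the threshold $\theta$ is feasible with regret less than $\Delta$. Suppose that $\pi$ is such a tree.

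**A reduction for parts (a) and (b).** Suppose that each column of $M$ has mean at least $\zeta\in(0,1]$. Take $p_b=0$ and $p_a=\zeta/(12d)$. By (EC.1), $\pi^\circ$ has margin at least $11\zeta/72-\zeta/48\ge\zeta/8$.

Since $\pi$ is deterministic, its A-leaves are untreated. By Fact 3, a cell with $w_i>0$ meets the interval of some A-leaf without being contained in it. An interval can do this to at most two cells. Facts 2 and 4 now give
$$|\{i:w_i>0\}|\le2^{r+1}\qquad\text{and}\qquad\sum_iw_iM_{ij}>0\ \text{ for all }j.\tag{EC.3}$$

**Part (a).** Let $n=2^{r+2}$, and choose a set $\{s_*,s_0,s_1,\dots,s_n\}$ shattered by $\mathcal G$. For each $J\subseteq\{1,\dots,n\}$ of size $n/2$, constrain a group whose intersection with this set is $\{s_*\}\cup\{s_i:i\in J\}$. Let $R_i$ be the point mass at $(s_i,1)$.

Then $M_{iJ}=\mathbb 1(i\in J)$ and $\zeta=1/2$, so the margin is at least $1/16$. By (EC.3), the support of $w$ has at most $n/2$ elements. Some $J$ is disjoint from it, which contradicts the second part of (EC.3).

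**Part (b).** Take $H$ from Lemma EC.1 with $z=16\xi$. The attributes are $s_*$, $s_0$, and the pairs $(i,\pm1)$. Put
$$g_j=\{s_*\}\cup\{(i,H_{ij}):1\le i\le n\}.$$
Let $R_i$ be uniform on the two points $((i,+1),1)$ and $((i,-1),0)$.

Then $M=H/2$ and $\zeta=8\xi$, so the margin is at least $\xi$. For $C$ large, the hypothesis on $r$ gives $2^{r+1}\le m$. Thus (EC.3) contradicts the lemma.

**Part (c).** Take $n=2c+1$ and $g_j=\{s_*,s_j\}$. Let $R_{2j}$ be the point mass at $(s_j,1)$. For odd $i$, let $R_i$ be the point mass at $(s_0,0)$. Put $p_b=p_0$ and $p_a=p_0/(3n)$. By (EC.1), the margin is at least $p_0/(12n)$.

Suppose that cell $2j$ meets no B-leaf. Wherever $w(x)>0$ in this cell, the base leaf omits some $B_l$, and type $b_l$ reaches that leaf. The right side of (EC.2) is then at least $p_0w_{2j}/2$, while the left side equals $p_0w_{2j}/6$. This is impossible, so every even cell meets a B-leaf. By Fact 3, every odd cell meets an A-leaf.

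No leaf is of both kinds. In a deterministic tree, the two kinds assign different treatments. In a randomized tree with $r<d$, no path can test $2d$ features. Since base leaves correspond to intervals, the alternation produces $2c+1$ distinct leaves. Fact 4 gives $2^r\ge2c+1$, a contradiction. ∎

## EC.3. Proof of Proposition 1

Let $W$ be the distribution function of $X^1$ evaluated at $X^1$. It is uniform on $[0,1]$, and its intervals are intervals of $X^1$ up to null sets.

Given $m$ bands, let $\pi$ follow $\pi^\circ$ on the bands and $\pi^\star$ elsewhere. A balanced search among the at most $2m+1$ resulting intervals shows that $\pi\in\Pi_{d+r}$ whenever $2^r\ge2m+1$. It remains to find bands of total probability $t=1/q$ that give the required margin.

**Case (i).** We use the following standard bound (Boucheron et al. 2005, Section 3). If a class $\mathcal A$ has VC dimension at most $V$, then for any points $z_1,\dots,z_m$ and independent fair signs $\sigma_i$,
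$$\mathbb E\sup_{A\in\mathcal A}\Big|\sum_i\sigma_i\mathbb 1(z_i\in A)\Big|\le C\sqrt{Vm}.\tag{EC.4}$$

Divide $[0,1]$ into $m$ equal strata, and divide each stratum into $q$ equal intervals. In each stratum $i$, choose one interval $J_i$ uniformly and independently. For a fixed tree $\pi'$, let $u_i(\pi')$ be its profile conditional on $W\in J_i$. Then $m^{-1}\sum_i\mathbb E\,u_i(\pi')=U(\pi')$.

Let $\mathcal A$ consist of the sets $g\times\{b\}$ with $g\in\mathcal G$ and $b\in\mathcal K\cup\{*\}$. All points of a shattered set have the same second coordinate, so $\mathcal A$ has VC dimension at most $V$.

The profile $u_i(\pi')$ lists the values on $\mathcal A$ of a measure of total mass at most 2. Add a dummy point that belongs to no set. Then the coordinates of $u_i(\pi')$ can be written as $2\,\mathbb P(z_i\in A\mid J_i)$ for independent random points $z_i$. Symmetrization, Jensen's inequality, and (EC.4) give
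$$\mathbb E\Big\|\frac1m\sum_iu_i(\pi')-U(\pi')\Big\|\le\frac4m\,\mathbb E\sup_{A\in\mathcal A}\Big|\sum_i\sigma_i\mathbb 1(z_i\in A)\Big|\le C\sqrt{V/m}.$$

Apply this to both $\pi^\circ$ and $\pi^\star$, with $m=\lceil CV/\xi^2\rceil$ for a large $C$. For some choice of bands,
$$\frac1m\sum_i\big(u_i(\pi^\circ)-u_i(\pi^\star)\big)=U(\pi^\circ)-U(\pi^\star)+e,\qquad\|e\|\le\xi/2.$$
Each band has probability $t/m$, so
$$U(\pi)=(1-t)\,U(\pi^\star)+t\,\big(U(\pi^\circ)+e\big).$$
The set $\mathcal C$ contains $U(\pi^\star)$ and the ball of radius $\xi/2$ around $U(\pi^\circ)+e$. By convexity, $\pi$ has margin $\xi t/2$.

**Case (ii).** We use the theorem of Alon (1987). Given $N$ atomless probability measures on $[0,1]$ and an integer $q\ge1$, at most $N(q-1)$ cuts produce intervals that can be sorted into $q$ families, each of mass $1/q$ under every measure.

Let $L_1,\dots,L_c$ be the statistics. Let $\varphi_j(u)$ be the difference in $L_j$ between $\pi^\circ$ and $\pi^\star$, conditional on $W=u$. These functions are bounded, so we can choose $b>\max_j\sup|\varphi_j|$. Apply Alon's theorem to Lebesgue measure and to the $c$ measures with densities proportional to $b+\varphi_j$.

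There are at most $(c+1)(q-1)+1<(c+1)q$ intervals, so some family has at most $c$ of them. Use these as bands. Their total length is $t$, and they carry the fraction $t$ of each $\int\varphi_j$. Hence
$$L_j(U(\pi))=(1-t)L_j(U(\pi^\star))+tL_j(U(\pi^\circ))\quad\text{for all }j.\tag{EC.5}$$
By convexity, $\mathcal C$ contains the ball of radius $\xi t$ around $(1-t)U(\pi^\star)+tU(\pi^\circ)$. Membership depends only on the $L_j$, so $\pi$ has margin $\xi t$. ∎

**All subsets of a finite set.** Suppose that $|\mathcal S|=V$ and $|\mathcal K|=2$. Every profile coordinate is an affine function of the $2V$ statistics $U_{\{s\},*}$ and $U_{\{s\},1}$. Applying (EC.5) to these statistics interpolates the whole profile. Thus (R) holds for every $\mathcal C$ and every margin with $r=\lfloor\log_2V\rfloor+3$.

## EC.4. Proof of Theorem 2

Write $\mathbb P_I$ for the empirical measure. We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al. 2005, Section 5.1) in the following form. Suppose that a class of events cuts out at most $N$ subsets of any $2I$ points, and put $\lambda=\log(8N/\delta)/I$. With probability at least $1-\delta$, every event $A$ in the class satisfies
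$$|\mathbb P_IA-\mathbb PA|\le2\sqrt{\lambda\,\mathbb P_IA}+4\lambda,\qquad\mathbb P_IA\le2\,\mathbb PA+4\lambda.\tag{EC.6}$$

Now take a class of functions bounded in absolute value by $b$, with at most $N$ value vectors on any $2I$ points. The level sets $\{f>s\}$ and $\{f<-s\}$, for $s\ge0$, cut out at most $2(2I+1)N$ subsets. Each is contained in $\{f\ne0\}$. Integrating (EC.6) over $s\in[0,b]$ gives
$$|\mathbb P_If-\mathbb Ef|\le Cb\Big(\sqrt{\lambda'\,\mathbb P_I(f\ne0)}+\lambda'\Big),\qquad\lambda'=\frac{\log(2IN/\delta)}I.\tag{EC.7}$$

Condition on the nuisance estimates. The estimate $\hat Q(\pi)$ and the coordinates of $\hat U(\pi)$ are sample averages of the functions
$$\Gamma(\pi(X)),\qquad\mathbb 1(S\in g)\,\Gamma(\pi(X)),\qquad\mathbb 1(S\in g,\ \pi(X)=k),$$
all bounded by $2/\eta$. By Assumption 1,
$$\mathbb E[\Gamma(k)-Y(k)\mid X,S]=(\hat\nu_k-\nu_k)(\hat\mu_k-\mu_k)/\hat\mu_k .$$
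By Cauchy–Schwarz, each average therefore has bias at most $\beta_I$.

On $2I$ points, trees of depth $D$ produce at most $(F(2I+1)|\mathcal K|)^{2^D}$ assignments. By Sauer's lemma, the groups cut out at most $(2I+1)^V$ subsets. We make three applications of the bounds above, each with failure probability $\delta/3$.

1. Apply (EC.7) to the functions associated with $\pi_0\in\Pi_d$.
2. Apply (EC.7) to their differences between $\pi\in\Pi_{d+r}$ and $\pi_0\in\Pi_d$. These differences vanish wherever the two trees agree.
3. Apply (EC.6) to the events $\{\pi(X)\ne\pi_0(X)\}$.

Let $\mathrm{err}(\pi)=\max\{|\hat Q(\pi)-Q(\pi)|,\ \|\hat U(\pi)-U(\pi)\|\}$. With probability at least $1-\delta$, all pairs $(\pi,\pi_0)$ satisfy
$$\mathrm{err}(\pi)\le\beta_I+\frac C\eta\left(\sqrt{\frac{\Lambda_d}I}+\sqrt{\frac{\hat\rho(\pi,\pi_0)\,\Lambda_{d+r}}I}+\frac{\Lambda_{d+r}}I\right),$$
$$\hat\rho(\pi,\pi_0)\le2\,\mathbb P(\pi(X)\ne\pi_0(X))+\frac{C\Lambda_{d+r}}I .$$

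We have $\tau\le t\le3\tau/2$. By the definition of $\tau$,
$$\beta_I+\eta^{-1}\sqrt{\Lambda_d/I}\le\xi t/C_1,\qquad\Lambda_{d+r}/I\le\eta^2\xi^2t/C_1 .$$
For $C_1$ large, it follows that
$$\hat\rho(\pi,\pi_0)\le3t\ \Longrightarrow\ \mathrm{err}(\pi)\le\varepsilon,\tag{EC.8}$$
$$\mathbb P(\pi(X)\ne\pi_0(X))\le t\ \Longrightarrow\ \hat\rho(\pi,\pi_0)\le3t.\tag{EC.9}$$

Let $\pi^\star\in\Pi_d$ be feasible; one exists by Assumption 3. Let $\pi_t$ be the tree supplied by (R), which has margin $2\varepsilon$. By (EC.9) and (EC.8), the pair $(\pi_t,\pi^\star)$ satisfies the constraints of (1). The objective takes finitely many values, so (1) has an optimal solution.

Any optimal $\hat\pi$ has $\mathrm{err}(\hat\pi)\le\varepsilon$ by (EC.8). The last constraint of (1) then gives $U(\hat\pi)\in\mathcal C$. Moreover,
$$Q(\hat\pi)\ge\hat Q(\pi_t)-\varepsilon\ge Q(\pi_t)-2\varepsilon\ge Q(\pi^\star)-t-2\varepsilon\ge Q(\pi^\star)-4\tau .$$
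Taking the supremum over $\pi^\star$ completes the proof. ∎

**Randomized leaves in Corollary 2.** For $\pi,\pi'\in\Pi_d$, the mixture $(1-t)\pi+t\pi'$ is a tree of depth $2d$ with randomized leaves. It is obtained by placing a copy of $\pi'$ under each leaf of $\pi$.

Maximize $\hat Q$ over these mixtures, subject to the last constraint of (1). By linearity and (EC.8) with $\pi=\pi_0$, each mixture has estimation error at most $\varepsilon$. The mixture $(1-t)\pi^\star+t\pi^\circ$ has margin $\xi t$ and value at least $Q(\pi^\star)-t$. The final two paragraphs of the preceding proof apply to it, so $r=d$ suffices. ∎

## EC.5. Proof of Proposition 2

Let $n=2^{d-1}$ and $h=\frac15\sqrt{n/I}$. The features are $X^1$, uniform on $[0,1]$, and an independent fair bit $A$. Divide $[0,1]$ into $n$ equal cells. Historical treatments follow a fair coin. The populations are indexed by $\omega\in\{0,1\}^n$.

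Individuals with $A=1$ are protected. In cell $i$, their outcome is Bernoulli$((1+h)/2)$ under treatment $\omega_i$ and Bernoulli$((1-h)/2)$ under the other treatment.

Individuals with $A=0$ are protected with probability $2\xi$, independently of $X^1$. The protected ones have $Y(k)=k$, and the others have $Y(k)=1-k$.

Let $\pi_\omega\in\Pi_d$ assign $\omega_i$ in cell $i$ when $A=1$, and assign 0 when $A=0$. We require $U_{g,*}\ge(1+h)/4$ for the protected group $g$, which is the value under $\pi_\omega$. Changing $\pi_\omega$ to treat everyone with $A=0$ gives a tree in $\Pi_d$ with margin $\xi$.

For any policy, let $e$ be its probability of assigning the wrong treatment given $A=1$, and let $w$ be its treatment probability given $A=0$. The policy is feasible exactly when $\xi w\ge he/2$. Its regret is at least $w(1-4\xi)/2\ge w/4$. A feasible policy therefore has regret at least $he/(8\xi)$.

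We bound $e$ by Assouad's argument. If two indices differ in one cell, the Kullback–Leibler divergence between their samples is
$$\frac I{2n}\,h\log\frac{1+h}{1-h}\le\frac{2Ih^2}n .$$
By Pinsker's inequality, their total variation distance is at most $h\sqrt{I/n}=1/5$. A policy's error rates in that cell under the two indices sum to one, so their expectations average at least $2/5$.

Averaging over cells and indices, some $\omega$ has $\mathbb E\,e\ge2/5$. Since $e\le1$, this implies $\mathbb P(e\ge1/5)\ge1/4$. On that event, the output is infeasible or has regret at least $h/(40\xi)$, which is the stated bound. ∎
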